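# Lot sizing with storage losses and causal production under uncertainty: an exact deterministic reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study single item lot sizing with linear costs, first-stage set-ups, bounds on production and storage, proportional storage losses, and uncertain demands. Coniglio, Koster, and Spiekermann showed that the robust problem reduces to a deterministic one if all production is fixed in advance. We give an exact deterministic reformulation for the case where production is an arbitrary function of the demands observed so far. When past demands are observed without delay, the losses may also be uncertain, within intervals. The reformulation is a mixed-integer linear program with the original set-up variables and two continuous variables per state, a state being a class of demand histories with the same possible futures. For the worst-case objective, it has polynomial size for Γ uncertainty sets, for finite sets, and for products of arbitrary compact sets with re-planning between the factors. The earlier setting is the case of one factor. The size is also polynomial for every compact uncertainty set if the cost is evaluated on a finite list of scenarios. For the worst-case objective over general polytopes, we show that no such program can be built in polynomial time unless NP = coNP.

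## 1 Introduction

In Lot Sizing (LS), one decides when and how much to produce so as to meet a demand at minimum set-up, production, and storage cost. In energy applications, part of the stored product is lost in each period, and the set-ups have to be chosen before the demand is known.

The main theorem of Coniglio et al. (2018) reduces the robust version of this problem to a deterministic one, provided that the production quantities are also chosen in advance. To let production react to the demand, those authors restrict it to affine rules, and they do not expect a comparable reduction in that case. The restriction can make a feasible problem infeasible, even with three periods (Sect. 5.2).

We remove the assumption of first-stage production without restricting the form of the decision rules. Theorem 1 shows that the resulting multistage problem is equivalent to an explicit Mixed-Integer Linear Programming (MILP) problem, whose size is polynomial in the horizon and in the number of states of the uncertainty set. For $n$ periods, this gives the following exact formulations, each with $n$ binary variables.

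| Uncertainty set | Cost evaluated on | Continuous variables | Constraints |
|---|---|---|---|
| Product of compact sets, re-planning between factors | whole set | $O(n)$ | $O(n^2)$ |
| Γ uncertainty set | whole set | $O(n(\Gamma+1))$ | $O(n^2(\Gamma+1)^2)$ |
| Any compact set | $k$ scenarios | $O(nk)$ | $O(n^2k^2+n^3)$ |

The first row contains the setting of the earlier theorem. The reformulation is in general not an instance of deterministic LS, and Proposition 1 shows that this cannot be avoided if uncapacitated instances are to remain uncapacitated, unless P = NP.

Section 2 reviews previous work, and Sect. 3 defines the problem. Section 4 contains the reformulation, which Sect. 5 applies to specific uncertainty sets. Section 6 establishes its limits, and Sect. 7 concludes.

## 2 Previous work

### 2.1 Deterministic LS

We refer to Pochet and Wolsey (2006) for deterministic LS. The uncapacitated problem with bounded storage is polynomially solvable by an extreme point argument (Love 1973), which we reuse in Corollary 4. Further variants are studied by Spiekermann (2019).

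### 2.2 LS with uncertain demands

Reductions to a deterministic problem with modified demands go back to Bertsimas and Thiele (2006). Coniglio et al. (2018) obtain one with storage bounds, losses, and a general uncertainty set. Both concern first-stage production.

For adjustable production, Bertsimas et al. (2010) prove that affine rules are worst-case optimal for a one-dimensional system with known dynamics and a box uncertainty set. For budgeted and general polyhedral sets, multistage models with set-ups are usually solved over a restricted class of policies, as in Lorca and Sun (2017) and Li et al. (2018). The latter evaluate the cost on a representative scenario, which our model allows too. Bienstock and Özbay (2008) compute robust base-stock levels by decomposition.

Three existing ideas enter our proofs.

- The backward computation of safe sets is due to Bertsekas and Rhodes (1971). Zhao et al. (2016) describe such sets by polynomially many constraints for a system with two generators, and Zou et al. (2018) study them in the presence of storage. Lemma 1 adapts this approach to losses and delayed observations.
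- Polyhedra with prescribed facet normals are used to represent tubes and value functions by Villanueva et al. (2022) and Houska et al. (2025). There, the normals are a design choice which in general entails conservatism.
- The rounding in Lemma 3 is a form of systematic sampling (Madow 1949).

Min-max dynamic programming and base-stock rules are classical for fixed set-ups. Our contribution is to show that the exact worst-case cost is described by few inequalities that are jointly linear in the set-ups and in the base-stock levels, also under uncertain losses.

## 3 The problem: LS with storage losses and causal production

Let $T=\{1,\dots,n\}$. Period $t$ has a set-up variable $z_t\in\{0,1\}$, a production $q_t$, and a final storage $u_t$. Their unit costs $c^c_t,c^v_t,c^i_t$ may have any sign. The bounds $0\le\underline Q_t\le\overline Q_t$ and $0\le\underline U_t\le\overline U_t$ are finite, and $u_0\ge0$ is given. We write
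$$l_t:=\underline Q_tz_t,\qquad m_t:=\overline Q_tz_t,$$
and we set $\underline U_0=\overline U_0=u_0$ and $c^v_0=c^i_0=0$.

### 3.1 The deterministic case

For a demand $d\ge0$ and conservation factors $\alpha_t\in(0,1]$, problem LS-DET minimizes $\eta$ subject to
$$\eta\ge\sum_{t\in T}(c^v_tq_t+c^c_tz_t+c^i_tu_t),\tag{1a}$$
$$u_t=\alpha_tu_{t-1}+q_t-d_t,\quad \underline U_t\le u_t\le\overline U_t,\quad l_t\le q_t\le m_t\qquad\forall t\in T.\tag{1b}$$
We let $\alpha_{jt}:=\prod_{k=j+1}^t\alpha_k$.

### 3.2 The uncertain case

The demand belongs to a nonempty compact set $D\subseteq\mathbb R^n_+$. The cost is evaluated on a nonempty set $S\subseteq D$, so that $S=D$ gives the worst-case objective. The vector $\alpha$ belongs to a box $A=\prod_t[\underline\alpha_t,\overline\alpha_t]\subseteq(0,1]^n$. The products $\underline\alpha_{jt}$ and $\overline\alpha_{jt}$ are defined like $\alpha_{jt}$.

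An *information pattern* is a nondecreasing integer function $\tau$ with $0\le\tau(t)\le t$ for $t=0,\dots,n$. A policy $q(\alpha,d)$ is *causal* if $q_t$ depends only on $\alpha_1,\dots,\alpha_t$ and $d_1,\dots,d_{\tau(t)}$. We assume throughout that a loss is uncertain only if it acts on an observed storage level:
$$\underline\alpha_t=\overline\alpha_t\quad\text{unless}\quad\tau(t-1)=t-1.\tag{2}$$

The Causal Robust Optimization problem, **LS-CRO**, minimizes $\eta$ over $z\in\{0,1\}^n$ and all causal policies, subject to (1a) for all $(\alpha,d)\in A\times S$ and (1b) for all $(\alpha,d)\in A\times D$.

For known losses and $S=D$, the choice $\tau\equiv0$ gives the problem LS-2RO$_u$ of Coniglio et al. (2018). The choice $\tau(t)=t$ gives the problem that their affine rules approximate.

## 4 Robust LS with first-stage set-ups and causal production

We first pass to a storage variable that the decision maker knows. By (2), $\alpha_{jt}$ is constant on $A$ whenever $\tau(t-1)<j\le t$. Let $\tau(n+1):=n$ and $\delta_{n+1}:=0$, and define
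$$y_t:=u_t+\sum_{j=\tau(t)+1}^t\alpha_{jt}d_j,\qquad \delta_t(d):=\sum_{j=\tau(t-1)+1}^{\tau(t)}\alpha_{jt}d_j,$$
$$\omega_t(d):=-\sum_{j=\tau(t-1)+1}^{\tau(t)}d_j\sum_{k\in T:\ \tau(k)<j\le k}c^i_k\alpha_{jk}.$$
The derivations in Appendix A give $y_0=u_0$ and
$$y_t=\alpha_ty_{t-1}+q_t-\delta_t(d),\qquad \sum_{t\in T}c^i_tu_t=\sum_{t\in T}c^i_ty_t+\sum_{t=1}^{n+1}\omega_t(d).\tag{3}$$
For $\tau(t)=t$, we simply have $y_t=u_t$, $\delta_t=d_t$, and $\omega_t=0$.

A *$t$-history* is a vector $h=(d_1,\dots,d_{\tau(t)})$ with $d\in D$. Let $D[h]$ and $S[h]$ be the sets of its continuations $(d_{\tau(t)+1},\dots,d_n)$ in $D$ and in $S$. A $(t-1)$-history $h$ is extended to a $t$-history $(h,\xi)$ by the possibly empty vector $\xi$ of newly observed demands. Both $\delta_t$ and $\omega_t$ depend on $\xi$ only. Under a causal policy, $y_t$ is therefore determined by $\alpha_1,\dots,\alpha_t$ and the $t$-history.

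### 4.1 Feasibility

For $0\le t\le s\le n$ and a $t$-history $h$, define the constants
$$\underline Y_{ts}(h):=\max_{d\in D[h]}\frac{\underline U_s+\sum_{j=\tau(t)+1}^s\underline\alpha_{js}d_j}{\underline\alpha_{ts}},\qquad \overline Y_{ts}(h):=\min_{d\in D[h]}\frac{\overline U_s+\sum_{j=\tau(t)+1}^s\overline\alpha_{js}d_j}{\overline\alpha_{ts}},$$
and the linear functions of $z$
$$M_{ts}:=\sum_{j=t+1}^s m_j/\underline\alpha_{tj},\qquad L_{ts}:=\sum_{j=t+1}^s l_j/\overline\alpha_{tj}.$$
The *safe interval* $I_t(h)=[a_t(h),b_t(h)]$ has the endpoints
$$a_t(h):=\max_{s\ge t}\{\underline Y_{ts}(h)-M_{ts}\},\qquad b_t(h):=\min_{s\ge t}\{\overline Y_{ts}(h)-L_{ts}\}.$$
The storage bounds of period $t$ hold for all continuations of $h$ exactly when $\underline Y_{tt}(h)\le y_t\le\overline Y_{tt}(h)$. In particular, they hold if $y_t\in I_t(h)$. Note also that $a_t(h)\ge\underline Y_{tt}(h)\ge0$.

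As shown in Appendix A, for $t\in T$ we have
$$a_{t-1}(h)=\max\Big\{\underline Y_{t-1,t-1}(h),\ \sup_\xi\frac{a_t(h,\xi)+\delta_t(\xi)-m_t}{\underline\alpha_t}\Big\},\tag{4a}$$
$$b_{t-1}(h)=\min\Big\{\overline Y_{t-1,t-1}(h),\ \inf_\xi\frac{b_t(h,\xi)+\delta_t(\xi)-l_t}{\overline\alpha_t}\Big\},\tag{4b}$$
where $\xi$ ranges over the extensions of $h$ in $D$.

Let $g_{tsr}:=\max_h\{\underline Y_{ts}(h)-\overline Y_{tr}(h)\}$. This is the maximum of an affine function over the pairs $d,d'\in D$ with the same $t$-history. By definition, all safe intervals are nonempty if and only if
$$M_{ts}-L_{tr}\ge g_{tsr}\qquad\forall\,0\le t\le n,\ \ s,r\in\{t,\dots,n\}.\tag{5}$$
In that case, $I_0=\{u_0\}$.

**Lemma 1** *Fix $z$.*

*(i) A causal policy satisfying (1b) on $A\times D$ keeps every $y_t$ in its safe interval. In particular, (5) holds.*

*(ii) Suppose that (5) holds and $y\in I_{t-1}(h)$. For every $\alpha_t\in[\underline\alpha_t,\overline\alpha_t]$ and every extension $\xi$, some $q\in[l_t,m_t]$ satisfies $\alpha_ty+q-\delta_t(\xi)\in I_t(h,\xi)$.*

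*Proof* (i) Since $y_t$ does not depend on the continuation of $h$, it lies between $\underline Y_{tt}(h)$ and $\overline Y_{tt}(h)$. This proves the claim for $t=n$. Assume it for $t$, and fix $\alpha_1,\dots,\alpha_{t-1}$ and a $(t-1)$-history $h$. For each $\xi$, the realizations $\alpha_t=\underline\alpha_t$ and $\alpha_t=\overline\alpha_t$ give
$$a_t(h,\xi)\le\underline\alpha_ty_{t-1}+m_t-\delta_t(\xi),\qquad \overline\alpha_ty_{t-1}+l_t-\delta_t(\xi)\le b_t(h,\xi).$$
By (4), $y_{t-1}\in I_{t-1}(h)$.

(ii) Let $p:=\alpha_ty-\delta_t(\xi)$. Since $y\ge0$, (4) gives $p+m_t\ge a_t(h,\xi)$ and $p+l_t\le b_t(h,\xi)$. Hence the nonempty intervals $[p+l_t,p+m_t]$ and $I_t(h,\xi)$ intersect. □

### 4.2 The reformulation

A *state system* consists, for each $t=0,\dots,n$, of a partition $\Sigma_t$ of the $t$-histories of elements of $S$ into finitely many classes, called *states*. Any two histories $h,h'$ in the same state must satisfy two conditions:

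- $D[h]=D[h']$ and $S[h]=S[h']$;
- if $t<n$, then $(h,\xi)$ and $(h',\xi)$ are in the same state for every extension $\xi$ within $S$.

Let $N:=\sum_{t=0}^n|\Sigma_t|$, and let $\sigma_0$ be the only state in $\Sigma_0$. We add a terminal layer $\Sigma_{n+1}=\{\sigma_\infty\}$, which every demand in $S$ reaches.

For $\sigma\in\Sigma_t$ with $t\le n$, the objects $S[\sigma]$, $\underline Y_{ts}(\sigma)$, $\overline Y_{ts}(\sigma)$, and $I_t(\sigma)$ are well defined. For $\sigma'\in\Sigma_s$ with $s>t$, let $S[\sigma,\sigma']$ be the set of continuations in $S[\sigma]$ that lead to $\sigma'$. We write $\sigma\prec\sigma'$ if this set is nonempty.

Define the *slopes* $\pi_{ts}$, for $1\le s\le n+1$ and $0\le t\le s$, by $\pi_{ss}:=-c^v_s$ for $s\le n$, $\pi_{n+1,n+1}:=0$, $\pi_{n,n+1}:=c^i_n$, and
$$\pi_{t-1,s}:=c^i_{t-1}+\max\{\underline\alpha_t\pi_{ts},\overline\alpha_t\pi_{ts}\}\qquad(t\in T,\ t\le s).\tag{6}$$
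Let $\kappa_t(\pi)$ be $(c^v_t+\pi)l_t$ if $c^v_t+\pi\ge0$, and $(c^v_t+\pi)m_t$ otherwise. Finally, for $\sigma\in\Sigma_t$ and $\sigma'\in\Sigma_s$ with $\sigma\prec\sigma'$, let
$$K_{ts}:=\sum_{k=t+1}^{s-1}\kappa_k(\pi_{ks}),\qquad B_{\sigma\sigma'}:=\sup_{d\in S[\sigma,\sigma']}\ \sum_{k=t+1}^{s}\big(\omega_k(d)-\pi_{ks}\delta_k(d)\big).$$

Intuitively, $\pi_{ts}$ is the worst-case cost of one more unit of stock at time $t$, if production first compensates for it at time $s$. The slopes depend neither on the set-ups nor on the demands. Consequently, $K_{ts}$ is linear in $z$ and $B_{\sigma\sigma'}$ is a constant.

With $w_{\sigma_\infty}:=0$, the Deterministic EQuivalent, **LS-DEQ**, minimizes $\eta$ over $z\in\{0,1\}^n$ and real variables $x_\sigma,w_\sigma$ (for $\sigma\ne\sigma_\infty$), subject to (5) and
$$\eta\ge\sum_{t\in T}c^c_tz_t+w_{\sigma_0},\tag{7a}$$
$$w_\sigma\ge w_{\sigma'}+(c^v_t+\pi_{ts})x_\sigma+K_{ts}+B_{\sigma\sigma'}\qquad\forall\sigma\in\Sigma_t,\ \sigma'\in\Sigma_s:\ \sigma\prec\sigma',\tag{7b}$$
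$$\underline Y_{ts}(\sigma)-M_{ts}\le x_\sigma\le\overline Y_{ts}(\sigma)-L_{ts}\qquad\forall\sigma\in\Sigma_t,\ 0\le t\le s\le n.\tag{7c}$$

**Theorem 1** *Assume (2), and let a state system with $N$ states be given. A pair $(\eta,z)$ extends to a feasible solution of LS-CRO if and only if it extends to a feasible solution of LS-DEQ.*

*LS-DEQ has $n$ binary variables, $2N+1$ continuous variables, and $O(N^2+n^3)$ constraints. If $S=D$, then (5) is redundant and $O(N^2)$ constraints suffice.*

*A solution of LS-DEQ yields a feasible policy of cost at most $\eta$ which, in state $\sigma\in\Sigma_t$, produces*
$$q_t=\min\big\{m_t,\ \max\{l_t,\ x_\sigma-\alpha_ty_{t-1}+\delta_t(d)\}\big\}.\tag{8}$$

The proof uses the following fact about a single period.

**Lemma 2** *Let $F(y)=\max_k\{\beta_k+\pi_ky\}$ be a maximum of finitely many affine functions. Suppose that one of them has slope $-c^v_t$ and attains the maximum at a point $x$ of an interval $I$. If $[p+l_t,p+m_t]$ meets $I$, then*
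$$\min\{c^v_tq+F(p+q):\ l_t\le q\le m_t,\ p+q\in I\}=\max_k\{\beta_k+\pi_kp+\kappa_t(\pi_k)\}.$$
*The minimum is attained at the projection $q^*$ of $x-p$ onto $[l_t,m_t]$.*

*Proof* For every $q\in[l_t,m_t]$ and every $k$,
$$c^v_tq+F(p+q)\ge\beta_k+\pi_kp+(c^v_t+\pi_k)q\ge\beta_k+\pi_kp+\kappa_t(\pi_k).$$
The point $y^*:=p+q^*$ lies between $x$ and any point of $[p+l_t,p+m_t]\cap I$, so $y^*\in I$. It remains to find a $k$ for which both inequalities are tight at $q^*$.

If $y^*=x$, take the given function of slope $-c^v_t$. Otherwise, take a function $k$ attaining $F(y^*)$. Comparing it with the given function at $x$ and at $y^*$ yields $(c^v_t+\pi_k)(y^*-x)\ge0$. If $y^*>x$, then $q^*=l_t$ and $c^v_t+\pi_k\ge0$. If $y^*<x$, then $q^*=m_t$ and $c^v_t+\pi_k\le0$. In both cases, $(c^v_t+\pi_k)q^*=\kappa_t(\pi_k)$. □

*Proof of Theorem 1* The size bounds follow from $N\ge n+1$. Constraints (7c) state that $x_\sigma\in I_t(\sigma)$. If $S=D$, every history belongs to a state, so (7c) implies (5). By Lemma 1(i), both problems force (5), and we fix a $z$ satisfying it.

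Given values $w$, define for $\sigma\in\Sigma_t$
$$G_\sigma(y):=\max_{\sigma'\succ\sigma}\{w_{\sigma'}+B_{\sigma\sigma'}+K_{ts}+\pi_{ts}y\},\qquad F_\sigma(y):=\max\{w_\sigma-c^v_ty,\ G_\sigma(y)\},$$
where $s$ denotes the layer of $\sigma'$. For $t\in T$, also define
$$H_\sigma(p):=\max\Big\{w_\sigma-c^v_tp,\ \max_{\sigma'\succ\sigma}\{w_{\sigma'}+B_{\sigma\sigma'}+K_{ts}+\kappa_t(\pi_{ts})+\pi_{ts}p\}\Big\}.$$
For $\sigma\in\Sigma_{t-1}$, let $\sigma\xi$ be the state reached by an extension $\xi$ within $S$. Appendix A shows that, for all $y\ge0$,
$$G_\sigma(y)=c^i_{t-1}y+\sup_{\alpha_t,\,\xi}\big\{\omega_t(\xi)+H_{\sigma\xi}(\alpha_ty-\delta_t(\xi))\big\}\qquad(\sigma\in\Sigma_{t-1},\ t\in T),\tag{9a}$$
$$G_\sigma(y)=c^i_ny+\sup_{d\in S[\sigma]}\omega_{n+1}(d)\qquad(\sigma\in\Sigma_n).\tag{9b}$$

Constraints (7b) state that $w_\sigma-c^v_tx_\sigma\ge G_\sigma(x_\sigma)$. Thus, under (7b) and (7c), Lemma 2 applies to $F_\sigma$ with $x=x_\sigma$. It gives
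$$H_\sigma(p)=\min\{c^v_tq+F_\sigma(p+q):\ l_t\le q\le m_t,\ p+q\in I_t(\sigma)\}\tag{10}$$
whenever the minimum is over a nonempty set.

*From LS-DEQ to LS-CRO.* Let $(\eta,z,x,w)$ be feasible. Apply (8) as long as the history belongs to a state. Afterwards, produce the smallest quantity allowed by Lemma 1(ii). This policy is causal. By Lemmas 1(ii) and 2 and induction on $t$, it keeps $y_t$ in its safe interval. Hence (1b) holds on $A\times D$.

Let $(\alpha,d)\in A\times S$ visit the states $\sigma_0,\dots,\sigma_n$. Rule (8) attains the minimum in (10) for $p=\alpha_ty_{t-1}-\delta_t(d)$. Since $F_{\sigma_t}\ge G_{\sigma_t}$, (9a) gives
$$G_{\sigma_{t-1}}(y_{t-1})\ge c^i_{t-1}y_{t-1}+\omega_t(d)+c^v_tq_t+G_{\sigma_t}(y_t).$$
Summing over $t$ and using (9b) and (3), we obtain
$$\sum_{t\in T}(c^v_tq_t+c^i_tu_t)\le G_{\sigma_0}(u_0)\le w_{\sigma_0}.$$
The last inequality is (7b), since $x_{\sigma_0}=u_0$ and $c^v_0=0$. Now (7a) gives (1a).

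*From LS-CRO to LS-DEQ.* Let a causal policy be feasible together with $(\eta,z)$. The function $G_\sigma$ involves only later layers. We may therefore define, for $t=n,\dots,0$ and $\sigma\in\Sigma_t$,
$$w_\sigma:=\min_{y\in I_t(\sigma)}\{G_\sigma(y)+c^v_ty\},$$
and let $x_\sigma$ be a minimizer. Then (7b) and (7c) hold, and $F_\sigma=G_\sigma$ on $I_t(\sigma)$.

Fix $\alpha_1,\dots,\alpha_t$ and a $t$-history in a state $\sigma$. Let $R_t$ be the supremum, over the later losses and the continuations in $S$, of
$$c^i_ty_t+\sum_{k=t+1}^n(c^v_kq_k+c^i_ky_k)+\sum_{k=t+1}^{n+1}\omega_k(d)$$
under the given policy. We claim that $R_t\ge G_\sigma(y_t)$.

For $t=n$, this is (9b). Assume the claim for $t$, and consider a $(t-1)$-history in a state $\sigma$. By Lemma 1(i), the production $q_t$ of the policy is feasible for the minimum in (10) at the state $\sigma\xi$. Therefore
$$c^v_tq_t+R_t\ge c^v_tq_t+F_{\sigma\xi}(y_t)\ge H_{\sigma\xi}(\alpha_ty_{t-1}-\delta_t(\xi)).$$
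With (9a), this yields
$$R_{t-1}=c^i_{t-1}y_{t-1}+\sup_{\alpha_t,\xi}\{\omega_t(\xi)+c^v_tq_t+R_t\}\ge G_\sigma(y_{t-1}),$$
which proves the claim. Finally, (1a) and (3) give $\eta-\sum_tc^c_tz_t\ge R_0\ge G_{\sigma_0}(u_0)=w_{\sigma_0}$, which is (7a). □

The equivalence holds for each $z$ separately, so it survives any additional constraints on the set-ups. Moreover, the proof works for any $l\le m$, and LS-DEQ is linear in $(l,m)$. We may thus treat these as first-stage variables with $\underline Q_tz_t\le l_t\le m_t\le\overline Q_tz_t$, and limit the nervousness of the plan by bounding $m_t-l_t$.

## 5 Uncertainty sets with compact reformulations

In statements about running times, all data are rational.

### 5.1 Arbitrary sets with periodic re-planning

Split the horizon into blocks ending at $t_1<\dots<t_k=n$, and let $t_0=0$. For instance, the blocks may be days, with each day's production fixed once the previous day's demand is known.

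**Corollary 1** *Let $S=D=D_1\times\dots\times D_k$, where $D_j$ is any compact set of demands for block $j$. Let $\tau$ take its values in $\{t_0,\dots,t_k\}$. Then LS-CRO has an exact formulation with $2n+3$ continuous variables and $O(n^2)$ constraints. It can be built in polynomial time if linear functions can be optimized over each $D_j$ in polynomial time.*

*Proof* All $t$-histories have the same continuations, so one state per period suffices. Each of the constants $\underline Y$, $\overline Y$, and $B$ is the optimum of an affine function over a product of sets $D_j$. □

For $k=1$, $\tau\equiv0$, and known losses, these are the assumptions of Theorem 1 and Corollary 1 of Coniglio et al. (2018). In this case $y_t=\alpha_ty_{t-1}+q_t$ is deterministic. Subtracting $\max_{d\in D}\sum_{j\le t}\alpha_{jt}d_j$ from $y_t$ and from its bounds $\underline Y_{tt},\overline Y_{tt}$ gives precisely their instance of LS-DET.

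### 5.2 Γ uncertainty sets

For $0\le\hat d\le\bar d$ and a possibly fractional $\Gamma\in[0,n]$, consider the polytope of Bertsimas and Sim (2004):
$$D_\Gamma:=\Big\{d:\ d_t=\bar d_t+\hat d_t\zeta_t,\ \ |\zeta_t|\le1,\ \ \sum_t|\zeta_t|\le\Gamma\Big\}.$$
We set $\zeta_t=0$ if $\hat d_t=0$, and write $\gamma_t:=\sum_{j\le t}|\zeta_j|$.

In general, $D_\Gamma$ has no finite state system. We therefore introduce the grid $\mathcal G:=\mathbb Z\cup(\mathbb Z+\Gamma)$ and the finite set $D'_\Gamma$ of those $d\in D_\Gamma$ with $\gamma_t\in\mathcal G$ for all $t$.

**Lemma 3** *LS-CRO has the same feasible pairs $(\eta,z)$ for $S=D=D_\Gamma$ and for $S=D=D'_\Gamma$.*

*Proof* A policy on $D_\Gamma$ restricts to $D'_\Gamma$. For the converse, let $\rho\in[0,1)$. If $g\le\gamma<g^+$ for consecutive grid points $g,g^+$, set $r_\rho(\gamma):=g^+$ when $(\gamma-g)/(g^+-g)>\rho$, and $r_\rho(\gamma):=g$ otherwise. The map $r_\rho$ is nondecreasing and fixes $\mathcal G$. Moreover,
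$$r_\rho(\gamma+1)=r_\rho(\gamma)+1,\qquad\int_0^1r_\rho(\gamma)\,\mathrm d\rho=\gamma.$$

For $d\in D_\Gamma$, define $d^\rho$ by
$$\zeta^\rho_t:=\operatorname{sign}(\zeta_t)\big(r_\rho(\gamma_t)-r_\rho(\gamma_{t-1})\big).$$
Then $|\zeta^\rho_t|\le1$, and $\sum_{j\le t}|\zeta^\rho_j|=r_\rho(\gamma_t)$ is a grid point not exceeding $\Gamma$. Hence $d^\rho\in D'_\Gamma$. The step function $\rho\mapsto d^\rho$ has mean $d$, and $d^\rho_t$ depends only on $\rho$ and $d_1,\dots,d_t$.

Given a feasible causal policy $q$ on $D'_\Gamma$, the policy $\int_0^1q(\alpha,d^\rho)\,\mathrm d\rho$ is therefore causal on $D_\Gamma$. It is feasible because, for fixed $\alpha$ and $z$, Constraints (1) are linear in $(q,u,d)$. □

**Corollary 2** *For $S=D=D_\Gamma$, any information pattern, and any loss intervals satisfying (2), LS-CRO has an exact formulation with $O(n(\Gamma+1))$ continuous variables and $O(n^2(\Gamma+1)^2)$ constraints. It can be built in polynomial time.*

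*Proof* Apply Lemma 3 and group the $t$-histories of $D'_\Gamma$ by the value $\gamma_{\tau(t)}$. This is a state system with at most $2\lfloor\Gamma\rfloor+2$ states per period. Continuations correspond to paths in an acyclic multigraph with nodes $(j,\gamma_j)$ and arcs labeled by the deviations $\zeta_j$. The constants $\underline Y$, $\overline Y$, and $B$ are obtained from longest or shortest paths in it. □

The formulation is strictly less conservative than affine rules. Take $n=3$, $\tau(t)=t$, $u_0=0$, $\Gamma=1$, and no losses. In each period, let $\bar d_t=\hat d_t=1$, with storage bounds $[0,1]$ and production bounds $[1,2]$. The policy $q_t=\max\{1,d_t\}$ is feasible, since $u_t=\sum_{j\le t}(1-d_j)^+\le1$.

Suppose that a causal affine rule were feasible, and let $\chi_t$ be the coefficient of $d_t$ in $q_t$. Comparing $u_t$ at the two demands $\bar d\pm e_t$, where $e_t$ is a unit vector, gives $2|1-\chi_t|\le1$. Hence $\chi_t\ge1/2$, which forces $z_t=1$ and $q_t(\bar d)=q_t(\bar d-e_t)+\chi_t\ge3/2$. Then $u_3(\bar d)\ge3/2$, a contradiction.

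### 5.3 Arbitrary sets with finitely many cost scenarios

**Corollary 3** *For any compact $D$ and $|S|=k$, LS-CRO has an exact formulation with $O(nk)$ continuous variables and $O(n^2k^2+n^3)$ constraints. It can be built in polynomial time if $D$ is an explicit finite set or a polytope given by inequalities.*

*Proof* Let each history of $S$ be its own state, so that $N\le(n+1)k$. The constants $B$ are computed by enumeration. The constants $\underline Y$, $\overline Y$, and $g$ are computed by enumeration or by linear programming. □

This covers the worst-case objective for finite uncertainty sets. The case $S=\{\bar d\}$ is related to the hybrid model of Coniglio et al. (2018), whose objective equals the cost at the mean demand $\bar d$ under affine rules. For general policies, the cost at $\bar d$ need not equal the expected cost.

We call an instance *uncapacitated* if $\underline Q_t=0$ and $\overline Q_t\ge\overline U_t+\max_{d\in D}d_t$ for all $t$.

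**Corollary 4** *For any compact $D$, known losses, and $S=\{\bar d\}$, uncapacitated LS-CRO can be solved with $O(n^4)$ arithmetic operations once $\underline Y$, $\overline Y$, and $g$ are known.*

*Proof* By Lemma 1, the problem is LS-DET for $\bar d$, together with (5) and the requirement that each $y_t$ lie in its safe interval. Every feasible policy has $q_t\le\overline U_t+d_t$. We may thus increase $\overline Q$, without changing the problem, until every added inequality containing a term $M_{ts}>0$ is redundant.

Let $f_t$ be the largest $s\in\{t,\dots,n\}$ with no set-up in $\{t+1,\dots,s\}$. Since $L_{tr}=0$, the remaining conditions for period $t$ are
$$g_{tsr}\le0\quad(t\le s\le f_t,\ r\ge t),\qquad \max_{t\le s\le f_t}\underline Y_{ts}\le y_t\le\min_{r\ge t}\overline Y_{tr}.$$
They depend on $z$ only through $f_t$.

Let $X_t:=\sum_{j\le t}q_j/\alpha_{0j}$. Since $y_t-\alpha_{0t}X_t$ is a constant, the bounds on $y_t$ become bounds on $X_t$. For fixed $z$, the only other constraints are $X_0=0$ and $X_{t-1}\le X_t$, with equality if $z_t=0$. At a vertex, each maximal run of equal values contains $X_0$ or a variable at one of its bounds. Hence $O(n^2)$ candidate values suffice for all $X_t$ and all $z$.

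We compute a shortest path through the $O(n^4)$ triples $(t,X_t,f_t)$ satisfying the conditions above. If $f_{t-1}\ge t$, the only possible successor is $(t,X_{t-1},f_{t-1})$, at no set-up or production cost. If $f_{t-1}=t-1$, any triple with $X_t\ge X_{t-1}$ may follow, at cost $c^c_t+c^v_t\alpha_{0t}(X_t-X_{t-1})$. Storage costs are charged at the nodes. With a running minimum over the sorted values of $X_{t-1}$, the work is constant per triple. □

## 6 Limits of the reformulation

**Proposition 1** *Let $S=D$ and $\tau(t)=t$, with no losses.*

*(i) If $D$ is a polytope given by inequalities, deciding whether the optimal value is at most $\eta$ is coNP-hard. Hence, unless NP = coNP, no MILP with the same optimal value can be built in polynomial time.*

*(ii) Uncapacitated LS-CRO is NP-hard for $|D|=2$. Hence, unless P = NP, it has no polynomial reduction to uncapacitated LS-DET.*

*Proof* In both constructions, all unspecified costs, demands, and bounds are zero, as is $u_0$.

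(i) Take a graph with vertices $1,\dots,k$, and let $\overline Q_t=1$ throughout. The first $k$ periods have demands $\zeta\in[0,1]^k$. For each ordered pair $(j,j')$ of adjacent vertices, append two periods. The first has $\overline U_t=1$. The second has demand $1+\zeta_j-\zeta_{j'}$ and $c^v_t=1$.

The vector $\zeta$ is known when these periods start, and their minimum cost is $(\zeta_j-\zeta_{j'})^+$. The optimal value is thus the maximum over $[0,1]^k$ of the sum of $|\zeta_j-\zeta_{j'}|$ over the edges. By convexity, this is the size of a maximum cut. The second claim follows because MILP feasibility is in NP.

(ii) We use a standard min-max construction (cf. Kouvelis and Yu 1997). Take a Partition instance $p_1,\dots,p_k$ with sum $W$, and let $\overline Q_t=2$ throughout. Period 1 has $c^v_1=W$, with demand 0 in the first scenario and 1 in the second, so it reveals the scenario.

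For each $j$, append two periods. The first has $\overline U_t=1$ and $c^i_t=2p_j$. The second has $c^c_t=p_j$, with demand 1 in the first scenario only. If the set-ups of positive cost are made for $j\in J$, the two scenarios have minimum costs $W+\sum_{j\notin J}p_j$ and $W+\sum_{j\in J}p_j$. The optimal value is $3W/2$ exactly when a partition exists. Uncapacitated LS-DET is polynomial by Corollary 4 with $|D|=1$. □

## 7 Concluding remarks

We have extended the deterministic reformulation of robust lot sizing with storage losses from first-stage production to arbitrary causal production, with a size governed by the number of states. For both families of uncertainty sets used by Coniglio et al. (2018), the worst-case causal problem has an exact MILP formulation of polynomial size, so affine rules are not needed to obtain a compact model.

We have not tested the formulation computationally, and we make no claim on the strength of its linear relaxation. Uncertainty sets that couple the losses across periods are not covered, since the slopes in (6) would then depend on the realized losses.

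## Appendix A: Derivations for Sect. 4

*Known coefficients.* Let $\tau(t-1)<j<k\le t$. Then $\tau(k-1)\le\tau(t-1)<j\le k-1$, so $\alpha_k$ is known by (2). Hence $\alpha_{jt}$ is constant on $A$.

*Equations (3).* We have $\alpha_ty_{t-1}=\alpha_tu_{t-1}+\sum_{j=\tau(t-1)+1}^{t-1}\alpha_{jt}d_j$. The balance equation gives
$$\alpha_ty_{t-1}+q_t=u_t+\sum_{j=\tau(t-1)+1}^{t}\alpha_{jt}d_j=y_t+\delta_t(d).$$
The cost identity follows by collecting the coefficient of each $d_j$ in $\sum_kc^i_k(u_k-y_k)$.

*Equations (4).* For $1\le t\le s$, we have $\underline\alpha_tM_{t-1,s}=m_t+M_{ts}$. Also, $\underline\alpha_{js}=\alpha_{jt}\underline\alpha_{ts}$ for $\tau(t-1)<j\le\tau(t)$. Splitting a continuation of $h$ into $\xi$ and a continuation of $(h,\xi)$ therefore gives
$$\underline\alpha_t\,\underline Y_{t-1,s}(h)=\sup_\xi\{\delta_t(\xi)+\underline Y_{ts}(h,\xi)\}.$$
Subtract the identity for $M$, divide by $\underline\alpha_t$, and maximize over $s\ge t$. Including the term $s=t-1$ yields (4a). The same computation with $\overline\alpha$, $L$, $\overline Y$, and minima yields (4b).

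*Equations (9).* For $\sigma\in\Sigma_n$, the only later state is $\sigma_\infty$, with $K_{n,n+1}=0$ and $\pi_{n,n+1}=c^i_n$. This is (9b).

For (9a), expand $H_{\sigma\xi}$ and group its terms by the state $\sigma'\in\Sigma_s$, $s\ge t$, whose variable $w_{\sigma'}$ they contain. Each such term has slope $\pi_{ts}$. Since $y\ge0$, (6) gives
$$c^i_{t-1}y+\max_{\alpha_t}\pi_{ts}\alpha_ty=\pi_{t-1,s}\,y.$$
If $s=t$, then $K_{t-1,t}=0$ and
$$B_{\sigma\sigma'}=\sup_{\xi:\ \sigma\xi=\sigma'}\{\omega_t(\xi)-\pi_{tt}\delta_t(\xi)\}.$$
If $s>t$, then $K_{t-1,s}=\kappa_t(\pi_{ts})+K_{ts}$. The elements of $S[\sigma,\sigma']$ are exactly the vectors $(\xi,d)$ with $d\in S[\sigma\xi,\sigma']$, so
$$B_{\sigma\sigma'}=\sup_{\xi:\ \sigma\xi\prec\sigma'}\{\omega_t(\xi)-\pi_{ts}\delta_t(\xi)+B_{\sigma\xi,\sigma'}\}.$$
In both cases, the group of $\sigma'$ contributes $w_{\sigma'}+B_{\sigma\sigma'}+K_{t-1,s}+\pi_{t-1,s}y$. The maximum over $\sigma'\succ\sigma$ is $G_\sigma(y)$.

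## References

Bertsekas DP, Rhodes IB (1971) On the minimax reachability of target sets and target tubes. Automatica 7(2):233–247

Bertsimas D, Iancu DA, Parrilo PA (2010) Optimality of affine policies in multistage robust optimization. Math Oper Res 35(2):363–394

Bertsimas D, Sim M (2004) The price of robustness. Oper Res 52(1):35–53

Bertsimas D, Thiele A (2006) A robust optimization approach to inventory theory. Oper Res 54(1):150–168

Bienstock D, Özbay N (2008) Computing robust basestock levels. Discrete Optim 5(2):389–414

Coniglio S, Koster AMCA, Spiekermann N (2018) Lot sizing with storage losses under demand uncertainty. J Comb Optim 36:763–788

Houska B, Müller MA, Villanueva ME (2025) Control Lyapunov function design via configuration-constrained polyhedral computing. arXiv:2503.16076

Kouvelis P, Yu G (1997) Robust discrete optimization and its applications. Kluwer, Dordrecht

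Li X, Zhai Q, Guan X (2018) Multi-stage robust transmission constrained unit commitment: a decomposition framework with implicit decision rules. arXiv:1810.07447

Lorca Á, Sun XA (2017) Multistage robust unit commitment with dynamic uncertainty sets and energy storage. IEEE Trans Power Syst 32(3):1678–1688

Love SF (1973) Bounded production and inventory models with piecewise concave costs. Manag Sci 20(3):313–318

Madow WG (1949) On the theory of systematic sampling, II. Ann Math Stat 20(3):333–354

Pochet Y, Wolsey LA (2006) Production planning by mixed integer programming. Springer, New York

Spiekermann N (2019) Novel variants and applications of the single-item lot-sizing problem. PhD thesis, RWTH Aachen University

Villanueva ME, Müller MA, Houska B (2022) Configuration-constrained tube MPC. arXiv:2208.12554

Zhao S, Lin X, Aliprantis D, Villegas HN, Chen M (2016) Online multi-stage decisions for robust power-grid operations under high renewable uncertainty. In: IEEE INFOCOM 2016

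Zou Y, Lin X, Aliprantis D, Chen M (2018) Robust multi-stage power grid operations with energy storage. In: IEEE INFOCOM 2018
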